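# SHARP DIMENSION LIMITS FOR ASYMPTOTICALLY BAYES OPTIMAL RELATIVE BELIEF TESTING WITH PRODUCT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In any fixed dimension $k$, relative belief tests of sparse normal means are asymptotically Bayes optimal under sparsity (ABOS) for every suitably scaled prior shape that is bounded, and continuous and positive at zero. We determine how far this extends when $k$ grows and the prior has i.i.d. coordinates. We work in the normal two-groups model with nondegenerate oracle power, under 0–1 losses in which a false rejection costs no more than a miss. Let $L\sim\log(1/p)$, where $p$ is the proportion of signals. All shapes can be made ABOS if and only if $k=O(L^{2/3})$. Under a mild tail condition, every shape except the centered normal collapses when $(2+\varepsilon)L/\log\log L\le k=O(L)$: even its best scale does asymptotically no better than rejecting nothing. The uniform shape shows that the constant 2 is sharp. The Laplace and Cauchy shapes have the smaller critical dimensions $4L/\log L$ and $16L/\log L$. The collapse need not be permanent. Centered shapes with all moments finite become ABOS again in sufficiently high dimension, and we find the exact limiting risk across this second transition. For the Laplace and uniform shapes it occurs at $k\asymp L^{3/2}$.

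## 1 INTRODUCTION

Many large-scale testing problems attach a vector of measurements to each hypothesis. A standard benchmark for such problems is the Bayes oracle of a sparse two-groups model. Following Bogdan et al. (2011), a procedure is called ABOS if its Bayes risk is asymptotically that of the oracle.

Liang et al. (2026) showed that normal and uniform priors reach this benchmark when decisions are based on the relative belief ratio. Anonymous (2026) extended this to every scale family whose base density $h$ is bounded, and continuous and positive at the origin. The resulting generalized relative belief (GRB) procedures are ABOS in every fixed dimension $k$. Asymptotically they depend on $h$ only through $h(0)$, so the shape of the prior appears to be irrelevant.

We ask how large $k$ can be before this conclusion fails. We carry a single shape to all dimensions by using it independently in each coordinate. Since any particular tuning formula might fail for avoidable reasons, our lower bounds allow the best scale, chosen with full knowledge of the model.

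We assume throughout that the oracle's power has a limit in $(0,1)$ and that the loss ratio $\delta$ satisfies $\delta\le1$ and $\log\delta=o(\log p)$. This includes symmetric loss. With $L\sim\log(1/p)$, our contributions are as follows.

1. **The range of universality.** Every shape admits an ABOS scale if and only if $k=O(L^{2/3})$ (Theorem 3.5).

2. **A sharp lower bound for non-normal shapes.** Under a tail condition that covers finite variance and all Student densities, every shape except the centered normal is asymptotically useless when $(2+\varepsilon)L/\log\log L\le k=O(L)$. The constant 2 cannot be lowered (Theorem 4.1). If such a shape first departs from a normal curve at order $|y|^\alpha$ near zero, its critical dimension is $4\alpha L/\log L$ (Theorem 4.3).

3. **A second transition.** For $k\gg L$ and centered shapes with all moments finite, we compute the best limiting risk from the first non-normal cumulant (Theorem 4.4). In particular, the ABOS property is not monotone in the dimension.

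When the expected number of signals grows faster than the logarithm of the number of tests, the lower bounds also cover count-based empirical Bayes scales. For a fixed loss ratio, the positive results are then attained by a data-driven scale (Theorem 4.5).

## 2 RELATED WORK

**ABOS properties in fixed dimension.** Bogdan et al. (2011), Neuvial & Roquain (2012) and Frommlet & Bogdan (2013) study univariate thresholding rules. For vector means, Qin & Ghosh (2025) treat global–local priors and Liang et al. (2026) treat the normal relative belief rule. Anonymous (2026, Theorems 4.7 and 4.8) covers general scale families. All of these results fix $k$. We know of no earlier ABOS result for these procedures with $k\to\infty$.

**Bayes factors in growing dimension.** Stone (1979) and Berger et al. (2003) showed that fixed-dimensional approximations to Bayes factors can break down as the dimension grows. Lockhart (2019) illustrates how a badly scaled independent normal prior can favor a false submodel. These works concern consistency. The failure found here is caused by the shape, and rescaling cannot repair it.

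**Mismatched likelihood ratio tests.** A GRB rule is a likelihood ratio test with a misspecified alternative. Boroumand & Guillén i Fàbregas (2020) compute error exponents of such tests for fixed distributions on a finite alphabet, and note that mismatch can lower the exponent in Stein's regime. This is the mechanism behind our result when $k\asymp L$ and the scale is fixed. At our critical dimensions the distributions vary with $k$, and the relevant loss is on the central limit scale of Strassen (1962). Our proofs use the classical change-of-measure and Chernoff arguments of that literature, together with a coupling that needs no tail bounds on the test statistic.

## 3 THE ABOS PROPERTY OF GENERALIZED RELATIVE BELIEF PROCEDURES IN GROWING DIMENSION

### 3.1 Model and Bayes Oracle

For $i=1,\dots,m$, independently, let
$$
\boldsymbol X_i\mid\boldsymbol\mu_i\sim N_k(\boldsymbol\mu_i,\boldsymbol I),\qquad \boldsymbol\mu_i\sim(1-p)\delta_{\{\boldsymbol 0\}}+pN_k(\boldsymbol 0,g\boldsymbol I).
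$$
The null hypotheses are $H_{0i}:\boldsymbol\mu_i=\boldsymbol0$. This is the multivariate model of Anonymous (2026) in whitened coordinates. Write $\sigma^2=1+g$, $P_0=N_k(\boldsymbol0,\boldsymbol I)$ and $P_1=N_k(\boldsymbol0,\sigma^2\boldsymbol I)$.

A false rejection costs $\delta_0$ and a miss costs $\delta_A$. Put $\delta=\delta_0/\delta_A$ and
$$
L=\log\frac{\delta(1-p)}p,\qquad D(g)=\frac{g-\log(1+g)}2,\qquad \lambda=g\sqrt{k/2}.
$$
We divide all Bayes risks by $mp\delta_A$. A rule that rejects $H_{0i}$ when $\boldsymbol X_i\in A$ then has risk
$$
\mathcal R=e^Lt_1+t_2,\qquad t_1=P_0(A),\quad t_2=P_1(A^c).
$$
Rejecting nothing gives $\mathcal R=1$. The Bayes oracle rejects when $\log(dP_1/dP_0)>L$. Under $P_1$, this log-likelihood ratio has mean $kD(g)$ and standard deviation $\lambda$. All parameters may depend on $m$.

**Assumption 3.1.** *As $m\to\infty$, we have $p\to0$, $k\to\infty$, $\delta\le1$, $\log\delta=o(\log p)$, and*
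$$
\{L-kD(g)\}/\lambda\longrightarrow a\in\mathbb R .
$$

This assumption is in force for the rest of the paper. The last condition says that the oracle's power has a limit in $(0,1)$, as Assumption 4.2 of Anonymous (2026) does for fixed $k$. It can be met for any growth rate of $k$ by choosing $g$.

**Proposition 3.2.** *The risk of the Bayes oracle converges to $\Phi(a)$. Hence a procedure is ABOS if and only if its risk converges to $\Phi(a)$.*

### 3.2 Generalized Relative Belief Procedures with Product Priors

**Definition 3.3.** *A* shape *is a bounded probability density $h$ on $\mathbb R$ that is continuous at zero and has $h(0)>0$. Its product prior at scale $\tau>0$ is $\prod_{j=1}^k\tau^{-1/2}h(\mu_j/\sqrt\tau)$.*

Shapes are exactly the densities in Definition 3.5 of Anonymous (2026), and their product priors belong to the family in Definition 4.5 of that paper.

Let $\Theta\sim h$, let $Z\sim N(0,1)$ have density $\phi$, and put $h_\tau(y)=\mathbb E\,h(y-Z/\sqrt\tau)$. The GRB procedure rejects when the ratio of posterior to prior density at zero is below $1/\delta$. By Bayes' formula, it rejects $H_{0i}$ when
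$$
\prod_{j=1}^kb_\tau(X_{ij})>\delta,\qquad b_\tau(x)=\mathbb E\,e^{x\sqrt\tau\Theta-\tau\Theta^2/2}=\frac{h_\tau(x/\sqrt\tau)}{\sqrt\tau\,\phi(x)}.\tag{1}
$$
Denote its error probabilities and risk by $t_1(\tau)$, $t_2(\tau)$ and $\mathcal R(\tau)$.

Let $\tau^*(t)$ be the largest solution of $t_1(\tau)=t$, or 1 if there is none. A scale sequence is *calibrated* if $\tau=\tau^*(t)$ with $t\asymp e^{-L}/L$. Calibration does not require knowledge of $g$.

**Definition 3.4.** *A shape* succeeds *if its GRB procedure is ABOS for every calibrated scale sequence. It* collapses *if $\inf_{\tau>0}\mathcal R(\tau)\to1$.*

**Theorem 3.5.** *Suppose Assumption 3.1 holds.*

*(i) Centered normal shapes succeed for every growth rate of $k$.*

*(ii) If $k=O(L^{2/3})$, every shape succeeds.*

*(iii) If $k/L^{2/3}$ is unbounded, some shape collapses along a subsequence. No scale sequence makes its GRB procedure ABOS.*

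## 4 CRITICAL DIMENSIONS OF INDIVIDUAL SHAPES

The counterexample in Theorem 3.5 may depend on the parameter sequence. We now fix the shape and vary the dimension.

### 4.1 A Lower Bound for Non-Normal Shapes

To exclude very small scales we use the stochastic compactness condition of Feller (1967):
$$
\limsup_{t\to\infty}\frac{t^2\,\mathbb P(|\Theta|>t)}{\mathbb E[\Theta^2;|\Theta|\le t]}<\infty.\tag{T}
$$
It holds for every shape with finite variance and for every Student density, including the Cauchy.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and fix $\varepsilon>0$.*

*(i) If $(2+\varepsilon)L/\log\log L\le k=O(L)$, then every shape that satisfies (T) and is not a centered normal density collapses.*

*(ii) If $k\le(2-\varepsilon)L/\log\log L$, the uniform shape on $[-1,1]$ succeeds.*

Thus, among shapes satisfying (T), only the centered normal works for all growth rates of $k$. To first order, no other such shape postpones collapse longer than the uniform.

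### 4.2 The First Transition

**Definition 4.2.** *A shape has* index *$\alpha>0$ if, for some real $\beta,A_+,A_-$,*
$$
h(y)=h(0)e^{-\beta y^2/2}\{1+\chi(y)+o(|y|^\alpha)\}\quad(y\to0),\qquad \chi(y)=A_+y_+^\alpha+A_-y_-^\alpha,
$$
*where $\chi$ is neither zero nor a multiple of $y^2$.*

The Laplace shape has index 1, as does any shape with $h'(0)\ne0$. The Student and logistic shapes have index 4.

**Theorem 4.3.** *Suppose Assumption 3.1 holds and $h$ has index $\alpha$, and fix $\varepsilon>0$. If $k\le(4\alpha-\varepsilon)L/\log L$, then $h$ succeeds. If (T) holds and $(4\alpha+\varepsilon)L/\log L\le k=O(L)$, then $h$ collapses.*

### 4.3 The Second Transition

Rescaling $h$ does not change its scale family, so a finite variance may be normalized to one. The normal law is determined by its moments. Hence a non-normal law with all moments finite has a first nonzero cumulant $\kappa_r$ of order $r\ge3$.

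**Theorem 4.4.** *Suppose Assumption 3.1 holds and $k/L\to\infty$.*

*(i) Let $h$ be a non-normal shape with mean zero, variance one and all moments finite. If*
$$
\frac{\kappa_r^2}{r!}\sqrt{2L}\left(\frac{16L}k\right)^{(r-2)/2}\longrightarrow\rho\in[0,\infty],\tag{2}
$$
*then*
$$
\inf_{\tau>0}\mathcal R(\tau)\longrightarrow\Phi(a+\rho).
$$
*For $\rho<\infty$, calibrated scales attain this limit. In particular, $h$ collapses if $k=o(L^{(r-1)/(r-2)})$ and succeeds if $k/L^{(r-1)/(r-2)}\to\infty$.*

*(ii) The Cauchy shape collapses, and so does every shape with a finite nonzero mean.*

For example, when $k\sim cL^{3/2}$ the best limiting risk of the Laplace shape is $\Phi(a+6\sqrt2/c)$.

The table combines Theorems 4.1, 4.3 and 4.4. Each shape succeeds for $k\le(1-\varepsilon)k_*$ and starts to collapse by $(1+\varepsilon)k_*$.

| Shape | $k_*$ | Collapse continues for | Succeeds again for |
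|---|---|---|---|
| Laplace | $4L/\log L$ | $k\ll L^{3/2}$ | $k\gg L^{3/2}$ |
| Logistic | $16L/\log L$ | $k\ll L^{3/2}$ | $k\gg L^{3/2}$ |
| Uniform on $[-1,1]$ | $2L/\log\log L$ | $k\ll L^{3/2}$ | $k\gg L^{3/2}$ |
| Cauchy | $16L/\log L$ | all larger $k$ | never |
| $N(1,1)$ | $4L/\log L$ | all larger $k$ | never |

### 4.4 Empirical Bayes Scales

We estimate the sparsity by a crossing rule in the spirit of Benjamini & Hochberg (1995). Let $N_j$ be the number of $i$ with $1-F_{\chi_k^2}(\|\boldsymbol X_i\|^2)\le e^{-j}$. Let $\widehat j$ be the first $j\in\{1,\dots,\lceil\log m\rceil\}$ with $N_j\ge2me^{-j}$, or $\lceil\log m\rceil$ if there is none.

**Theorem 4.5.** *Suppose Assumption 3.1 holds and $mp/\log m\to\infty$.*

*(i) Let $\widehat\tau$ be any function of the data with values in a deterministic set of size $e^{o(mp)}$. If $h$ collapses, the risk of the GRB procedure with scale $\widehat\tau$ is at least $1-o(1)$.*

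*(ii) If $h$ succeeds and $\delta\in(0,1]$ is fixed, the GRB procedure with scale $\widehat\tau=\tau^*(e^{-\widehat j}/\widehat j)$ is ABOS.*

The empirical Bayes scales of Anonymous (2026) are functions of a single count. They take at most $m+1$ values, so part (i) covers them.

## 5 DISCUSSIONS

The results have a common explanation. A non-normal product prior adds a non-spherical term to the oracle's log-likelihood ratio. If this term has variance $V$, the threshold must rise by roughly $V/2$ to keep false rejections negligible. That is harmless only if $V=o(\lambda)$. In low dimension the useful priors are very diffuse, so only the behavior of $h$ near zero matters. In very high dimension they are concentrated, so only their first cumulants matter. In between, the whole shape is exposed.

The obstruction comes from independence of the coordinates. A spherically symmetric prior yields a chi-square test, which is ABOS whenever its type I error is of order $e^{-L}/L$, by Lemma B.3. We use $\delta\le1$ to exclude small scales and make no claim for $\delta>1$. We also leave open the behavior at the first transition itself, where $k\sim k_*$.

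## A ORGANIZATION AND NOTATION

Appendix B bounds the risk of rules that add a score over coordinates. Appendix C locates the scales at which a GRB procedure can be useful. Appendices D and E prove the results of Sections 3 and 4.

Constants $c,C>0$ may change between occurrences. All hypotheses pass to subsequences, so we may assume that any real sequence under study converges in $[-\infty,\infty]$.

Put $H(z)=(z^2-1)/\sqrt2$ and $\gamma=g/\sqrt2$, so that $\lambda=\gamma\sqrt k$. For one observation $\boldsymbol X$, let $Z_j=X_j/\sigma$. These variables are i.i.d. $N(0,1)$ under $P_1$, and
$$
\Lambda:=\log\frac{dP_1}{dP_0}=kD(g)+\gamma\sum_{j=1}^kH(Z_j).\tag{3}
$$
For a function $u$, we write $\mathbb Eu$ for $\mathbb Eu(Z)$. We fix a bounded function $\eta$, supported on $[-1,1]$, with $\mathbb E\eta=0$ and $\mathbb E[\eta H]=1$.

A rule has *score* $T$ if its rejection region is $\{\sum_jT(Z_j)>t\}$ for some real $t$. A score may be shifted, or multiplied by a positive number. By (1), the GRB rule has score $\log b_\tau(\sigma z)$, or equivalently
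$$
T(z)=H(z)+\frac{\sqrt2}{\sigma^2}\log\frac{h_\tau(sz)}{h(0)},\qquad s=\frac\sigma{\sqrt\tau}.\tag{4}
$$
As in Lemma 3.8 of Anonymous (2026), bounded convergence gives
$$
h_\tau(y)\to h(0)\quad\text{as }(y,\tau)\to(0,\infty).\tag{5}
$$

Finally, we record the orders of the parameters. Since $kD(g)\le\lambda^2/2$ and $L\to\infty$, Assumption 3.1 forces $\lambda\to\infty$. Since $D(g)\asymp\min(g,g^2)$, we get $kD(g)/\lambda\asymp\min(\sqrt k,\lambda)\to\infty$. Hence $L\sim kD(g)$, and therefore:

- $\lambda\asymp\sqrt L+L/\sqrt k$.
- $g\to\infty$ if and only if $k=o(L)$. In that case $g\sim2L/k$.
- $g\to0$ if and only if $k/L\to\infty$. In that case $g\sim2\sqrt{L/k}$ and $\lambda\sim\sqrt{2L}$.
- $k=O(\lambda)$ if and only if $k=O(L^{2/3})$, and $k/\lambda\to\infty$ if and only if $k/L^{2/3}\to\infty$.

## B RISK BOUNDS FOR ADDITIVE RULES

### B.1 Lower Bounds

For any probability measure $Q\ll P_0$ and any region $A$, splitting $A$ according to whether $dQ/dP_0$ exceeds $e^L$ gives
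$$
e^LP_0(A)\ge Q(A)-Q\{\log(dQ/dP_0)>L\}.\tag{6}
$$
We apply this with a measure $Q$ that is closer to the null than $P_1$ is, but that the rule rejects at least as often.

**Lemma B.1.** *Consider rules with scores $T=T_m$. Suppose $u=u_m$ satisfies*
$$
\mathbb Eu=0,\quad\|u\|_\infty=o(\min\{1,\gamma\}),\quad\mathbb E[uT]>0,\quad\mathbb E[|u|T^2]=o\big(k\,(\mathbb E[uT])^2\big).
$$
*Let $G(u)=-\gamma\mathbb E[uH]-\mathbb E[(1+u)\log(1+u)]$. If $\liminf kG(u)/\lambda\ge\rho$, then $\liminf\mathcal R\ge\Phi(a+\rho)$.*

*Proof.* Under $Q$, let the $Z_j$ be i.i.d. with density $(1+u)\phi$. Couple $Z\sim\phi$ and $Z'\sim(1+u)\phi$ maximally. On $\{Z\ne Z'\}$, their subdensities are $u_-\phi$ and $u_+\phi$. Thus $T(Z')-T(Z)$ has mean $\mathbb E[uT]$ and second moment at most $2\mathbb E[|u|T^2]$.

For $k$ independent pairs, Chebyshev's inequality shows that $\sum_jT(Z_j')>\sum_jT(Z_j)$ with probability tending to one. The rejection region therefore satisfies $Q(A)\ge P_1(A)-o(1)$. By (6),
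$$
\mathcal R\ge Q(\Lambda'\le L)-o(1),\qquad\Lambda'=\log\frac{dQ}{dP_0}=\Lambda+\sum_j\log\{1+u(Z_j)\}.
$$
Under $Q$, the mean of $\Lambda'$ is $kD(g)-kG(u)$. The last sum has variance $O(k\|u\|_\infty^2)=o(\lambda^2)$. Each $H(Z_j)$ has variance tending to one and a bounded third absolute moment. By Lyapunov's theorem, $(\Lambda'-\mathbb E_Q\Lambda')/\lambda$ is asymptotically standard normal. Since $(L-\mathbb E_Q\Lambda')/\lambda=a+kG(u)/\lambda+o(1)$, the claim follows. □

For a locally bounded function $\chi$, define
$$
d_M(\chi)=\min_{c_0,c_1}\mathbb E[(\chi-c_0-c_1H)^2;|Z|\le M],\qquad d(\chi)=\sup_{M\ge1}d_M(\chi).
$$
Then $d(\chi)>0$ unless $\chi$ is almost everywhere a linear combination of $1$ and $z^2$. If $\mathbb E\chi^2<\infty$, then $d(\chi)$ is the squared $L^2(\phi)$ distance from $\chi$ to the span of $1$ and $H$.

**Proposition B.2.** *Suppose $k/\lambda\to\infty$ and the rules have scores $T=H+\Delta\chi_m$, where $0<\Delta=O(1)$. Suppose $\chi_m\to\chi$ in $L^2$ on compact sets, with $\chi$ locally bounded and $d(\chi)>0$. If $\liminf\lambda\Delta^2\ge\nu\in(0,\infty]$, then*
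$$
\liminf\mathcal R\ge\Phi\{a+\nu\,d(\chi)/2\}.
$$

*Proof.* Fix $\nu'\in(0,\nu)$, $\vartheta\in(1/2,1)$ and $M\ge1$ with $d_M=d_M(\chi)>0$. Let $\zeta$ be the residual attaining $d_M$, extended by zero outside $[-M,M]$. It is bounded, and
$$
\mathbb E\zeta=\mathbb E[\zeta H]=0,\qquad\mathbb E[\zeta\chi]=\mathbb E\zeta^2=d_M.
$$
Set $\Delta_0=\sqrt{\nu'/\lambda}$. Then $\Delta_0\to0$, and $\Delta_0\le\Delta$ eventually. Take
$$
u=\gamma\Delta_0(\zeta-\vartheta d_M\Delta_0\eta).
$$
Since $\gamma\Delta_0=\sqrt{\nu'\lambda/k}\to0$, the first two conditions of Lemma B.1 hold. Moreover,
$$
\mathbb E[uT]=\gamma\Delta_0\big[\Delta\{d_M+o(1)\}-\vartheta d_M\Delta_0\{1+O(\Delta)\}\big]\ge c\gamma\Delta_0^2,
$$
and $\mathbb E[|u|T^2]=O(\gamma\Delta_0)$. The last condition follows from $k\gamma\Delta_0^3=(\nu')^{3/2}\sqrt{k/\lambda}\to\infty$.

Finally, $-\gamma\mathbb E[uH]=\vartheta d_M\gamma^2\Delta_0^2$ and $\mathbb E[(1+u)\log(1+u)]\sim d_M\gamma^2\Delta_0^2/2$. Hence $kG(u)/\lambda\to\nu'(\vartheta-1/2)d_M$. Apply Lemma B.1, and let $\vartheta\uparrow1$, $\nu'\uparrow\nu$ and $M\to\infty$. □

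### B.2 An Upper Bound

**Lemma B.3.** *Consider rules with scores $\gamma H+w$, where $w=w_m$, and with $t_1\asymp e^{-L}/L$. Suppose that $\sum_jw(Z_j)/\lambda\to0$ in $P_1$-probability and $\limsup(k/\lambda)\log\mathbb Ee^w\le\rho<\infty$. Then $\limsup\mathcal R\le\Phi(a+\rho)$.*

*Proof.* Write the rejection region as $A=\{\sum_j(\gamma H+w)(Z_j)>t\}$. By (3),
$$
t_1=\mathbb E_{P_1}[e^{-\Lambda};A]\le e^{-kD(g)-t}(\mathbb Ee^w)^k.
$$
Since $\log L=o(\lambda)$, this gives $t/\lambda\le a+\rho+o(1)$. The central limit theorem yields $\limsup t_2\le\Phi(a+\rho)$. Also $e^Lt_1\to0$. □

## C LOCATION OF THE SCALE

**Lemma C.1.** *In each of the following cases, $\liminf\mathcal R(\tau)\ge1$.*

*(i) $\tau\to\infty$ and $\liminf(\log\tau)/\sigma^2>1$.*

*(ii) $g\to\infty$, $\liminf\tau>0$ and $\limsup(\log\tau)/g<1$. In this case $e^Lt_1(\tau)\to\infty$.*

*(iii) Condition (T) holds, $\liminf g>0$ and $\tau\to0$.*

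*(iv) The shape is not centered normal, $g\to g_0\in[0,\infty)$ and $\tau\to\tau_0\in(0,\infty)$.*

*Proof.* (i) Since $h_\tau\le\|h\|_\infty$, rejection implies
$$
\|\boldsymbol X\|^2>k(\log\tau-C)+2\log\delta.\tag{7}
$$
We have $\log\delta=o(L)=o(k\sigma^2)$, and $\|\boldsymbol X\|^2/(k\sigma^2)\to1$ in $P_1$-probability. Thus $t_2\to1$.

(ii) We find $x_0>0$ with $b_\tau>1$ on $[x_0,x_0+1]$. If $\tau\to\infty$, then $x_0=1+\sqrt{\log\tau}$ works, by (1) and (5). If $\tau\to\tau_0\in(0,\infty)$, a fixed $x_0$ works, because $b_\tau\to b_{\tau_0}$ locally uniformly and $b_{\tau_0}(x)\to\infty$ as $x\to\infty$. Since $\delta\le1$, in both cases
$$
t_1\ge\phi(x_0+1)^k\ge e^{-(1-c)kg/2}
$$
eventually, for some $c>0$. Now use $L\sim kg/2$.

(iii) It suffices to find a fixed density $q$ on an interval $[-M,M]$ such that
$$
\int q\log(q/\phi)<\liminf L/k,\qquad\int q\log b_\tau\ge c\sup_{[-M,M]}|\log b_\tau|>0.\tag{8}
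$$
Indeed, let the $X_j$ be i.i.d. from $q$ under $Q$. Chebyshev's inequality and $\delta\le1$ give $Q(A)\to1$. The law of large numbers and (6) then give $\liminf e^Lt_1\ge1$.

Fix $g'\in(0,\liminf g)$, so that $D(g')<\liminf L/k$. For a constant $K$, put
$$
\mu=\sqrt\tau\Theta,\qquad\bar\mu=\mathbb E[\mu;|\mu|\le K],\qquad V=\mathbb E[\mu^2;|\mu|\le K].
$$
Both $\bar\mu$ and $V$ tend to zero. By (T), we can fix $K$ so large that $\mathbb P(|\mu|>K)\le g'V/8$ eventually. Taylor expansion on $\{|\mu|\le K\}$ then gives, locally uniformly,
$$
b_\tau(x)=1+\bar\mu x+O(V).
$$

Suppose first that $\bar\mu/V\to\pm\infty$. Then $\log b_\tau(x)/|\bar\mu|\to\pm x$ locally uniformly. Let $q$ be $N(\pm\sqrt{2D(g')},1)$ conditioned on $[-M,M]$. Its divergence from $\phi$ tends to $D(g')$ as $M\to\infty$, so (8) holds for large $M$.

Suppose instead that $\bar\mu=O(V)$. Let $q$ be $N(0,1+g')$ conditioned on $[-M,M]$. Its divergence also tends to $D(g')$. Define
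$$
F_M(y)=\int e^{xy-y^2/2}q(x)\,dx-1\ge-1.
$$
We have $F_M(0)=F_M'(0)=0$. As $M\to\infty$, $F_M''$ converges uniformly on $[-K,K]$ to the second derivative of $e^{g'y^2/2}$, which is at least $g'$. So $F_M(y)\ge g'y^2/4$ on $[-K,K]$ for large $M$, and
$$
\int q\,(b_\tau-1)=\mathbb EF_M(\mu)\ge g'V/4-g'V/8.
$$
On $[-M,M]$ we have $b_\tau-1=O(V)$ and $\log b_\tau=b_\tau-1+O(V^2)$. This proves (8).

(iv) The scores $\log b_\tau(\sigma z)$ converge locally uniformly to $\log b_{\tau_0}(\sqrt{1+g_0}\,z)$. Suppose this limit were a linear combination of $1$ and $z^2$. Then the density $\phi b_{\tau_0}$ of the independent sum $Z+\sqrt{\tau_0}\Theta$ would be centered normal. Dividing characteristic functions, so would $h$, contrary to assumption. Since $k/\lambda=\sqrt k/\gamma\to\infty$, Proposition B.2 applies with $\Delta=1$ and $\nu=\infty$. □

**Corollary C.2.**

*(i) For every $m$, $\inf_\tau\mathcal R(\tau)\le1$. If $t_1(\tau')>t>0$, then $\tau^*(t)>\tau'$ and $t_1(\tau^*(t))=t$.*

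*(ii) If $g\to\infty$, calibrated scales satisfy $t_1(\tau)\asymp e^{-L}/L$ and $\log\tau\ge\{1-o(1)\}g$.*

*(iii) Suppose $h$ satisfies (T) and is not centered normal, $g\to g_0\in[0,\infty]$, and $\limsup\mathcal R(\tau)<1$. Then either $g_0=\infty$ and $\log\tau\sim g$, or $g_0=0$ and $\tau\to0$.*

*Proof.* For fixed $m$, (7) gives $t_1(\tau)\to0$ and $t_2(\tau)\to1$ as $\tau\to\infty$. The product in (1) is continuous in $\tau$. It is strictly convex in the observation, so its level sets are null. Hence $t_1$ is continuous, and (i) follows.

For (ii), apply part (i) and Lemma C.1(ii) with $\tau'=e^{(1-\varepsilon)g}$, for each $\varepsilon\in(0,1)$. For (iii), Lemma C.1 excludes every other subsequential behavior of $\tau$. □

By part (i), proving collapse amounts to excluding scale subsequences with $\limsup\mathcal R(\tau)<1$.

## D PROOFS FOR SECTION 3

### D.1 Proof of Proposition 3.2

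By (3), $(\Lambda-L)/\lambda$ converges in law to $N(-a,1)$ under $P_1$. So the oracle has $t_2\to\Phi(a)$. Since $\lambda\to\infty$, bounded convergence gives $e^Lt_1=\mathbb E_{P_1}[e^{L-\Lambda};\Lambda>L]\to0$. □

### D.2 Proof of Theorem 3.5

(i) We may take $h=\phi$. The rule rejects when
$$
\|\boldsymbol X\|^2>(1+\tau^{-1})\{k\log(1+\tau)+2\log\delta\}.
$$
Thus $\liminf_{\tau\downarrow0}t_1(\tau)\ge\mathbb P(\chi_k^2>k)$, which tends to $1/2$. By Corollary C.2(i), calibrated scales have $t_1\asymp e^{-L}/L$. Apply Lemma B.3 with $w=0$.

(ii) Here $g\ge cL^{1/3}$. By Corollary C.2(ii), calibrated scales have $\tau\to\infty$ and $s\log L\to0$. By (4), a score is $\gamma H+w$ with
$$
w(z)=\frac g{\sigma^2}\log\frac{h_\tau(sz)}{h(0)}.\tag{9}
$$
This function is bounded above by a constant. By (5), it tends to zero uniformly on $|z|\le\log L$. Also $P_1(\max_j|Z_j|>\log L)\to0$. Hence $k\log\mathbb Ee^w=o(k)$ and $\sum_jw(Z_j)=o_{P_1}(k)$. Since $k=O(\lambda)$, Lemma B.3 applies with $\rho=0$.

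(iii) Pass to a subsequence on which $k/\lambda\to\infty$ and $k/L$ converges in $[0,\infty]$. If the limit is positive, the shape $N(1,1)$ collapses by Theorem 4.1(i) or Theorem 4.4(ii), whose proofs do not use the present result. We may therefore assume $g\to\infty$.

Let $y_1=1$. For $n\ge2$, choose $0<y_n\le y_{n-1}/n$ such that
$$
y_n<e^{-g_m}\quad\text{for each of the finitely many }m\text{ with }k_m/\lambda_m\le(n+1)^3.\tag{10}
$$
Let $\omega=1/(n+1)$ on $(y_{n+1},y_n]$ and $\omega(0)=0$. Define the shape
$$
h(y)=\tfrac12\{1+\operatorname{sgn}(y)\,\omega(|y|)\}\,\mathbf 1(|y|\le1).
$$
It satisfies (T). By Corollary C.2(iii), we need only consider scales with $\log\tau\sim g$. For these, $s\to0$ and eventually $s\ge e^{-g}$.

Since $y_n/y_{n+1}\to\infty$, the ratio $\{2h(sy)-1\}/\omega(s)$ tends to $\operatorname{sgn}(y)$ locally uniformly on $y\ne0$. Since $y_n/y_{n+1}\ge2$, its absolute value is at most $2(1+|y|)$. Now $h_\tau(sz)=\mathbb E\,h\{s(z-Z/\sigma)\}$ and $\sigma\to\infty$. Dominated convergence gives
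$$
\chi_m(z):=\frac{\log\{2h_\tau(sz)\}}{\omega(s)}\longrightarrow\operatorname{sgn}(z)\qquad(z\ne0),
$$
boundedly on compact sets.

The score (4) is $H+\Delta\chi_m$ with $\Delta=\sqrt2\,\omega(s)/\sigma^2$, so $\lambda\Delta^2\sim\omega(s)^2k/\lambda$. Write $\omega(s)=1/(n+1)$. Then $y_n\ge s\ge e^{-g}$, and (10) forces $k/\lambda>(n+1)^3$. Therefore $\omega(s)^2k/\lambda\ge(k/\lambda)^{1/3}\to\infty$. Proposition B.2 gives $\liminf\mathcal R(\tau)\ge1$. □

## E PROOFS FOR SECTION 4

### E.1 Proof of Theorem 4.1

(i) Since $k=O(L)$, we have $\liminf g>0$. By Corollary C.2(iii), we need only treat $g\to\infty$ and $\log\tau\sim g\sim2L/k$. The assumed lower bound on $k$ then gives
$$
\tau\to\infty,\qquad s\to0,\qquad s^{-2}\le\tau=o(\log L),\qquad k=L^{1-o(1)}.\tag{11}
$$
We perturb the alternative on $|z|\le M/s$. This range is wide enough to expose the shape, while $\phi(z)\ge L^{-o(1)}$ throughout it.

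*Choice of a direction.* Since $h$ is not centered normal, there is an $M\ge1$ such that $h$ is not almost everywhere of the form $e^{c_0+c_1y^2}$ on $[-M,M]$. Let $\xi_\tau$ be the residual of $\log h_\tau$ after projection on the span of $1$ and $y^2$ in $L^2([-M,M],dy)$. Extend it by zero. We claim that
$$
\liminf_{\tau\to\infty}\int\xi_\tau^2>0.\tag{12}
$$
Suppose not. Since $h_\tau\to h$ in $L^1$, along a subsequence we have both $\xi_\tau\to0$ and $h_\tau\to h$ almost everywhere. The exponentials of the projections then converge to $h$ almost everywhere on $[-M,M]$. Because $h>0$ near zero, the projections converge at two points with different absolute values, so their coefficients converge. This contradicts the choice of $M$.

On $[-M,M]$ we have
$$
\mathbb P(|\Theta|\le1)\sqrt\tau\,\phi\{(M+1)\sqrt\tau\}\le h_\tau\le\|h\|_\infty.
$$
Thus $|\log h_\tau|$ and $|\xi_\tau|$ are $O(\tau)$ there.

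*The perturbation.* Let $T$ be the score (4), and put $\zeta(z)=s\,\xi_\tau(sz)/\phi(z)$. Changing variables and using (11) and (12),
$$
\mathbb E\zeta=\mathbb E[\zeta H]=0,\qquad\mathbb E[\zeta T]=\frac{\sqrt2}{\sigma^2}\int\xi_\tau^2\ge L^{-o(1)}.
$$
Also, $|\zeta|$ and $|T|$ are at most $L^{o(1)}$ on $|z|\le M/s$. Take $u=L^{-1/4}(\zeta-L^{-1/8}\eta)$. Then
$$
\|u\|_\infty+\mathbb E[|u|T^2]\le L^{-1/4+o(1)},\qquad\mathbb E[uT]\ge L^{-1/4-o(1)}.
$$
The conditions of Lemma B.1 hold. Furthermore, $G(u)\ge\gamma L^{-3/8}-L^{-1/2+o(1)}$, so $kG(u)/\lambda\ge L^{1/8-o(1)}\to\infty$. Hence $\liminf\mathcal R(\tau)\ge1$.

(ii) By Corollary C.2(ii), calibrated scales satisfy $\tau\ge s^{-2}\ge(\log L)^{1+c}$ for some $c>0$. For the uniform shape, the function in (9) is
$$
w(z)=\frac g{\sigma^2}\log\mathbb P(|sz-Z/\sqrt\tau|\le1)\le0.
$$
Thus $\log\mathbb Ee^w\le0$. On $|z|\le1/(2s)$ we have $|w(z)|\le4e^{-\tau/8}$ eventually. Since $k\le L$, both $ke^{-\tau/8}$ and $k\,\mathbb P\{|Z|>1/(2s)\}$ tend to zero. So $\sum_jw(Z_j)\to0$ in $P_1$-probability, and Lemma B.3 applies with $\rho=0$. □

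### E.2 Proof of Theorem 4.3

By Corollary C.2, in both parts we may assume $g\to\infty$ and $\log\tau\ge\{1-o(1)\}g$. In particular $s\to0$.

We first remove the normal part of the shape. Write $h(y)=h(0)e^{-\beta y^2/2}\{1+\psi(y)\}$. Definition 4.2 and boundedness of $h$ give
$$
|\psi(y)|\le C|y|^\alpha e^{|\beta|y^2/2}\qquad(y\in\mathbb R).\tag{13}
$$
Let $\varrho=\tau/(\tau+\beta)$, which tends to one. Completing the square gives
$$
h_\tau(sz)=h(0)\sqrt\varrho\,e^{-\beta\varrho s^2z^2/2+v(z)},\qquad v(z)=\log\big[1+\mathbb E\,\psi\{s(\varrho z+\sqrt\varrho\,Z/\sigma)\}\big].\tag{14}
$$
Since $\sigma^2-\beta\varrho s^2=\varrho\sigma^2$, a score is $H+\sqrt2\,v/(\varrho\sigma^2)$.

*Collapse.* By Corollary C.2(iii), we may take $\log\tau\sim g$. Dominated convergence, using (13), gives $v/s^\alpha\to\chi$ locally uniformly. Definition 4.2 gives $d(\chi)>0$. Put $\Delta=\sqrt2s^\alpha/(\varrho\sigma^2)$. Since $g\le\{2+o(1)\}\log L/(4\alpha+\varepsilon)$,
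$$
\lambda\Delta^2\ge c\sqrt L\,e^{-\{\alpha+o(1)\}g}\ge L^{1/2-2\alpha/(4\alpha+\varepsilon)-o(1)}\longrightarrow\infty.
$$
Also $k/\lambda\to\infty$. Proposition B.2 gives $\liminf\mathcal R(\tau)\ge1$.

*Success.* For calibrated scales, $s^\alpha\le L^{-\alpha/(4\alpha-\varepsilon)+o(1)}$. By (13) and (14),
$$
\sup_{|z|\le\log L}|v(z)|\le C(s\log L)^\alpha=o(L^{-1/4}).
$$
Let $\bar v=\mathbb E[v\mid|Z|\le\log L]$ and $w=g(v-\bar v)/(\varrho\sigma^2)$, so that $\gamma H+w$ is a score. The first identity in (14) gives $e^{w(z)}\le Ce^{z^2/4}$ for all $z$. Therefore
$$
\mathbb Ee^w\le1+o(L^{-1/2})+C\,\mathbb E[e^{Z^2/4};|Z|>\log L]=1+o(L^{-1/2}).
$$
Since $k\le L$ and $\lambda\ge c\sqrt L$, we get $\limsup(k/\lambda)\log\mathbb Ee^w\le0$.

The event $\max_j|Z_j|\le\log L$ has $P_1$-probability tending to one. Conditionally on it, $\sum_jw(Z_j)$ has mean zero and variance $o(\sqrt L)$. Lemma B.3 applies with $\rho=0$. □

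### E.3 An Expansion at Small Scales

Let $h$ be as in Theorem 4.4(i). Let $b_\tau^N(x)=(1+\tau)^{-1/2}e^{\tau x^2/\{2(1+\tau)\}}$ be the function $b_\tau$ of the standard normal shape, and put $v_\tau=\log(b_\tau/b_\tau^N)$. The Hermite polynomials $\mathrm{He}_n$ are defined by $e^{x\mu-\mu^2/2}=\sum_n\mathrm{He}_n(x)\mu^n/n!$. They are orthogonal in $L^2(\phi)$, with $\mathbb E\,\mathrm{He}_n^2=n!$.

**Lemma E.1.** *Let $\tau\to0$ and $\theta\to1/2$, and let $X$ be centered normal with variance tending to one. Then $\tau^{-r/2}v_\tau\to\kappa_r\mathrm{He}_r/r!$ locally uniformly, and*
$$
\mathbb Ev_\tau(X)=o(\tau^2),\qquad\operatorname{Var}v_\tau(X)\sim\frac{\kappa_r^2\tau^r}{r!},\qquad\log\mathbb Ee^{\theta\{v_\tau(X)-\mathbb Ev_\tau(X)\}}\sim\frac{\kappa_r^2\tau^r}{8\,r!}.
$$

*Proof.* We have $e^{x\mu-\mu^2/2}=\phi(x-\mu)/\phi(x)$, and all derivatives of $\phi$ are bounded. The Taylor remainder of order $N$ in $\mu$ is therefore at most $C_N|\mu|^Ne^{x^2/2}$.

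Take $N=9r+2$ and $x_\tau=\sqrt{8r\log(1/\tau)}$. On $|x|\le x_\tau$, the expected remainder under either prior is $O(\tau^{r/2+1})$, and $b_\tau^N=1+O(\tau x_\tau^2)$. The moments of $\Theta$ and $Z$ agree below order $r$ and differ by $\kappa_r$ at order $r$. Absorbing powers of $x_\tau$ into the error, we obtain, uniformly on $|x|\le x_\tau$,
$$
v_\tau(x)=\frac{\kappa_r}{r!}\tau^{r/2}\mathrm{He}_r(x)+c'\tau^{(r+1)/2}\mathrm{He}_{r+1}(x)+O(\tau^{r/2+3/4})\tag{15}
$$
for a real constant $c'$.

Both $b_\tau$ and $b_\tau^N$ lie in $[e^{-\tau/2},e^{x^2/2}]$, the lower bound by Jensen's inequality. Thus $|v_\tau(x)|\le(\tau+x^2)/2$, and
$$
\mathbb E[e^{2|v_\tau(X)|/3};|X|>x_\tau]=O(e^{-x_\tau^2/7})=o(\tau^r).\tag{16}
$$
The same tail bound holds for any fixed polynomial in $X$.

For $n\ge1$, $\mathbb E\,\mathrm{He}_n(X)$ tends to zero, and it vanishes when $n$ is odd. So (15) and (16) show that $\mathbb Ev_\tau(X)$ is both $o(\tau^2)$ and $o(\tau^{r/2})$. They also give the variance. For the last claim, use $e^y=1+y+\{1/2+o(1)\}y^2$ on $\{|X|\le x_\tau\}$, where the exponent tends to zero uniformly, and use (16) on the complement. □

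### E.4 Proof of Theorem 4.4

Here $g\to0$, $L\sim kg^2/4$, $\lambda\sim\sqrt{2L}$ and $k/\lambda\to\infty$.

(i) We first exclude scales below $2g$. We then bound the risk of the remaining scales from below, and show that calibrated scales attain the bound.

*Step 1: if $\tau/g\to t<2$, then $\liminf e^Lt_1(\tau)\ge1$.* Fix $t'\in(t/2,1)$. Under $Q$, let the $X_j$ be i.i.d. $N(0,1+t'g)$. The formula for $b_\tau^N$ and Lemma E.1 give
$$
\mathbb E_Q\log b_\tau(X_1)=\frac\tau4(2t'g-\tau)+o(\tau g)\ge c\tau g,\qquad\operatorname{Var}_Q\log b_\tau(X_1)=O(\tau^2).
$$
Since $kg^2\to\infty$ and $\delta\le1$, the rule rejects with $Q$-probability tending to one. Under $Q$, the variable $\log(dQ/dP_0)$ has mean $\{(t')^2+o(1)\}L$ and variance $O(L)$. The claim follows from (6).

*Step 2: the lower bound.* The case $\rho=0$ follows from Proposition 3.2, so let $\rho>0$. By Corollary C.2(iii) and Step 1, we may assume $\tau\to0$ and $\liminf\tau/g\ge2$. A score is $H+\Delta\chi_m$, where
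$$
\Delta=\frac{\sqrt2(1+\tau)\tau^{r/2-1}}{\sigma^2},\qquad\chi_m(z)=\tau^{-r/2}v_\tau(\sigma z).
$$
By Lemma E.1, $\chi_m\to\chi=\kappa_r\mathrm{He}_r/r!$, and $d(\chi)=\kappa_r^2/r!$. Since $2g\sim\sqrt{16L/k}$, condition (2) gives $\liminf\lambda\Delta^2d(\chi)/2\ge\rho$. Proposition B.2 yields $\liminf\mathcal R(\tau)\ge\Phi(a+\rho)$. Together with Corollary C.2(i), this settles $\rho=\infty$.

*Step 3: calibrated scales satisfy $\tau\sim2g$.* Step 1 and Corollary C.2(i) give $t_1(\tau)\asymp e^{-L}/L$ and $\liminf\tau/g\ge2$. Let $J(\tau)=\mathbb E(\sqrt{b_\tau}-1)^2$. By Markov's inequality,
$$
t_1(\tau)\le\delta^{-1/2}\big(\mathbb E\sqrt{b_\tau}\big)^k\le\delta^{-1/2}e^{-kJ(\tau)/2}.
$$
Hence $J(\tau)\le\{1/2+o(1)\}g^2$, which tends to zero.

Now $J(\tau)$ is the squared Hellinger distance between the laws of $Z$ and $Z+\sqrt\tau\Theta$. Characteristic functions therefore show that $\tau\to0$. Then $(\sqrt{b_\tau(x)}-1)/\tau\to(x^2-1)/4$, and Fatou's lemma gives $\liminf J(\tau)/\tau^2\ge1/8$. Thus $\limsup\tau/g\le2$.

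*Step 4: the upper bound.* Let $\rho<\infty$ and let $\tau$ be calibrated. A score is $\gamma H+w$, where
$$
w(z)=\theta\{v_\tau(\sigma z)-\mathbb Ev_\tau(\sigma Z)\},\qquad\theta=\frac{g(1+\tau)}{\tau\sigma^2}\to\frac12.
$$
Since $k\tau^2\sim16L$, Lemma E.1 shows that $\sum_jw(Z_j)$ has mean zero and variance $O(k\tau^r)=o(\lambda^2)$. It also gives
$$
\frac k\lambda\log\mathbb Ee^w\sim\frac{\kappa_r^2}{r!}\sqrt{2L}\,\tau^{r-2}\longrightarrow\rho.
$$
Lemma B.3 completes the proof of (i).

(ii) By parts (i) and (iv) of Lemma C.1, we may assume $\tau\to0$. If $\Theta$ has a finite mean, dominated convergence gives $\tau^{-1/2}\log b_\tau(x)\to x\,\mathbb E\Theta$ locally uniformly. For the Cauchy shape,
$$
\frac{b_\tau(x)-1}{\sqrt\tau}=\frac1\pi\int\frac{e^{-\mu^2/2}\cosh(x\mu)-1}{\tau+\mu^2}\,d\mu.
$$
This converges locally uniformly to a function with second derivative $\sqrt{2/\pi}\,e^{x^2/2}$.

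In both cases the score $\tau^{-1/2}\log b_\tau(\sigma z)$ has a limit outside the span of $1$ and $H$. Apply Proposition B.2 with $\Delta=1$ and $\nu=\infty$. □

### E.5 Proof of Theorem 4.5

For a deterministic scale $\tau$, let $Y(\tau)$ be the total loss divided by $\delta_A$. It is a sum of $m$ independent variables with values in $[0,1]$, and its mean is $mp\,\mathcal R(\tau)$.

(i) Fix $\varepsilon\in(0,1)$. Eventually $\mathcal R(\tau)\ge1-\varepsilon$ for all $\tau$. The Chernoff bound then gives
$$
\mathbb P\{Y(\tau)\le(1-\varepsilon)^2mp\}\le e^{-\varepsilon^2(1-\varepsilon)mp/2}.
$$
By a union bound over the possible values of $\widehat\tau$, we have $Y(\widehat\tau)>(1-\varepsilon)^2mp$ with probability tending to one. Take expectations and let $\varepsilon\downarrow0$.

(ii) If $e^{-j}\ge2p$, then $\mathbb EN_j\le\frac32me^{-j}$. The Chernoff bound gives $\mathbb P(N_j\ge2me^{-j})\le e^{-cmp}$.

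Let $j_0$ be the least integer with $e^{-j_0}\le p\,\Phi(-a)/4$. Eventually $j_0\le\log m$ and $e^{-j_0}\ge e^{-L}/L$. By Lemma B.3 with $w=0$, the chi-square test of level $e^{-L}/L$ has power at least $\Phi(-a)-o(1)$. Hence $\mathbb EN_{j_0}\ge3me^{-j_0}$ eventually, and $\mathbb P(N_{j_0}<2me^{-j_0})\le e^{-cmp}$.

It follows that $\widehat j$ lies in $S=\{j:\log(1/(2p))<j\le j_0\}$, except on an event of probability $O(e^{-cmp}\log m)=o(p)$. Since $Y\le m$, that event contributes $o(1)$ to the normalized risk.

The set $S$ has bounded size, and $e^{-j}/j\asymp e^{-L}/L$ uniformly on it. So the scales $\tau_j=\tau^*(e^{-j}/j)$, $j\in S$, are calibrated, and $\max_{j\in S}\mathcal R(\tau_j)\to\Phi(a)$. Since $\operatorname{Var}Y(\tau_j)\le mp\,\mathcal R(\tau_j)$,
$$
\frac{\mathbb E\max_{j\in S}Y(\tau_j)}{mp}\le\max_{j\in S}\mathcal R(\tau_j)+\sum_{j\in S}\sqrt{\frac{\mathcal R(\tau_j)}{mp}}\longrightarrow\Phi(a).
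$$
The Bayes oracle supplies the matching lower bound. □
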